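# Windowed and Coded Features: A Dimension Threshold for Sparse Online Classification with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features reach the optimal regret of online kernel learning at the price of about $T$ active features in each of $T$ rounds. We study how far sparsity can lower this price for the Gaussian kernel. In dimension $n\le c\ln T$, for any constant $c\ge3$, our windowed Fourier features give expected regret $\tilde O(B\sqrt T)$ against the kernel ball of radius $B$, with $T^{1-\Omega(1/\log c)}$ active features per round in expectation. This holds for every convex Lipschitz loss and every sequence fixed in advance. For binary inputs, a construction from linear codes also lowers the time per round to this order. Conversely, $T^{1-O(1/\log c)}$ active features are necessary when $n\ge c\ln T$ and $c$ is large. The lower bound uses the hinge loss and a polynomially large $B$. It covers every learner that selects features from a label-independent pool of size $\exp(T^{o(1)})$ and keeps a weighted $\ell_1$ norm of its coefficients below $T^{1/2+o(1)}$. For these learners, sparsity gives a polynomial saving exactly when $n=O(\log T)$. With no restriction on the feature map, we also show that approximating the kernel on $\mathbb R^n$ to root mean square error $\epsilon$ takes $\epsilon^{-2+o(1)}$ nonzero features per point once $n/\log(1/\epsilon)\to\infty$.

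**Keywords:** Online learning · Kernel approximation · Sparsity · Lower bounds

## 1 Introduction

Online learning suits large data sets because each example is processed once. Linear methods such as online gradient descent [24] and follow-the-regularized-leader (FTRL) [14] are especially fast on sparse data, since a round touches only the nonzero features. Kernel methods can fit nonlinear boundaries, and they have regret $O(B\sqrt T)$ against functions of kernel norm at most $B$. However, one prediction may involve all $T$ examples.

Two lines of work try to reduce this cost. Budget methods such as Forgetron [6] and Projectron [17] limit the number of support vectors. In the worst case, storing $s$ examples costs regret of order $T/\sqrt s$; see [12]. Functional approximation methods run a linear learner on an explicit feature map. Fourier online gradient descent (FOGD) [13] uses random Fourier features [20], and its general guarantee needs about $T$ of them for $\sqrt T$ regret. Su, Zhang and Zhao [21] proposed FFTRL, which adds an $L_1$ penalty to make the Fourier model sparse. They observed many zero weights but almost no gain in test time, and their analysis does not bound the sparsity. This raises the question of how few features need to be active in a round, if we may choose both the features and the pruning rule.

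Earlier results leave this question open. Rank arguments and the lower bounds in [3,4] concern the total number of features. They say little about sparse maps, since even the identity matrix has a factorization with one nonzero per point. Random binning [20] is sparse and helps on favorable data [10,23], but independent repetitions still have Monte Carlo error. Hashing speeds up kernel density estimation [5], and it speeds up signed kernel sums under an assumption on the kernel matrix [9]. The fast Gauss transform [8] needs no such assumption, but its cost is exponential in the dimension $n$ and exceeds $T$ when $n$ is a large multiple of $\ln T$.

In this paper, we show that in dimension $c\ln T$, for large constant $c$, the answer for the Gaussian kernel is

$$T^{\,1-\Theta(1/\log c)}.$$

The upper bound holds for all real input sequences fixed in advance, with no assumption on diameter, bandwidth or eigenvalues. It counts the weights read and updated. For binary inputs we obtain the same bound on running time. The lower bound is for the hinge loss with $B$ polynomial in $T$, and for learners with a subexponential feature pool and controlled weights. That class allows pruning, learned frequencies, hashing and support vector selection, and it contains our own algorithms. To our knowledge, neither bound was known before.

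Section 2 presents the two constructions and their analysis. Section 3 proves the lower bounds, and Sect. 4 concludes.

## 2 Proposed Method

### 2.1 Algorithm Description

The examples $(\mathbf x_t,y_t)\in\mathbb R^n\times\{\pm1\}$, $t\le T$, are chosen independently of the learner's randomness. The loss $l(\cdot,y)$ is convex and $L$-Lipschitz. The kernel is $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H$. The regret of predictions $\hat y_t$ is

$$\mathrm{Reg}(f)=\sum_{t=1}^T l(\hat y_t,y_t)-\sum_{t=1}^T l(f(\mathbf x_t),y_t).$$

Both of our methods run Algorithm 1, which is FTRL on linearized losses with a fixed quadratic regularizer. They differ in the feature vector $\mathbf z_t$. Each has an integer parameter $d\ge1$.

**Algorithm 1** Training with sparse features.

```
Input: horizon T, step size η, degree d.
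Initialize: w = 0; draw the randomness of the feature map.
for t = 1, ..., T do
    Receive x_t and form its windowed or coded features z_t;
    Predict ŷ_t = w·z_t and receive y_t;
    for each h with z_{t,h} ≠ 0 do
        w_h ← w_h − η l'(ŷ_t, y_t) z_{t,h};
    end for
end for
```

**Windowed features for real inputs.** Rescale so that $\sigma=1$. For $\alpha\in\mathbb C^n$, define the unit vector

$$\psi_\alpha=e^{-\|\alpha\|^2/2}\big(\alpha^\nu/\sqrt{\nu!}\big)_{\nu\in\mathbb N^n}.$$

Let $d\alpha$ be Lebesgue measure divided by $\pi^n$, and write $|\cdot|$ for the measure of a set. We use the following standard identities [7], valid for real $\mathbf x$ and $F\in\ell_2(\mathbb N^n)$:

$$\psi_\alpha^*\psi_{\mathbf x}=e^{-\|\alpha-\mathbf x\|^2/2}\,e^{-i\mathbf x^{\mathsf T}\mathrm{Im}\,\alpha},\qquad \int|F^*\psi_\alpha|^2\,d\alpha=\|F\|^2. \tag{1}$$

The first expression is a Fourier feature of frequency $\mathrm{Im}\,\alpha$ with a window around $\mathrm{Re}\,\alpha$. For real $\alpha$ it equals the kernel. Hence every $f\in\mathcal H$ has the form $f(\mathbf x)=F^*\psi_{\mathbf x}$ with $F$ real and $\|F\|=\|f\|_{\mathcal H}$. The rule $U_{\mathbf x}\psi_\alpha=e^{-i\mathbf x^{\mathsf T}\mathrm{Im}\,\alpha}\psi_{\alpha+\mathbf x}$ defines a unitary operator that preserves real vectors.

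Put $\gamma=e^{-d/32}$ and $r=\sqrt{d/2}$. We keep a list of centers, initially empty. The instance $\mathbf x_t$ becomes a center if it is farther than $r$ from all centers and at least $\gamma T$ earlier instances lie within $r/2$ of it. After this step, round $t$ is *crowded* if $\mathbf x_t$ is within $r$ of a center, and *isolated* otherwise. Separating dense clusters from the remaining points is an idea from data-dependent hashing [2]. The two kinds of rounds use disjoint coordinates.

In crowded rounds we use local Taylor expansions, as in [8]. Let $E$ be the space of real sequences supported on $|\nu|\le d$. Let $E_t$ be the sum of the spaces $U_{\mathbf c}E$ over the current centers $\mathbf c$. We maintain an orthonormal basis of $E_t$ and extend it when a center is added. The vector $\mathbf z_t$ has two blocks:

1. the inner products of $\psi_{\mathbf x_t}$ with this basis;
2. the $m=\lceil\gamma T\rceil$ numbers $m^{-1/2}G_j(\psi_{\mathbf x_t}^\perp)$.

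Here $\psi_{\mathbf x_t}^\perp$ is the component orthogonal to $E_t$, and $G_j(v)=\sum_\nu\xi_{j\nu}v_\nu$ with independent standard normal $\xi_{j\nu}$.

In isolated rounds we sample the windows in (1). Random sampling of continuous frames is studied in [11]; here the sampling rate follows the stream. Define

$$\Omega=\{\alpha:n-1\le\|\alpha\|^2\le n\},\qquad \Omega_t=\Omega+\mathbf x_t,\qquad \omega=\int_\Omega e^{-\|\alpha\|^2}d\alpha .$$

Let $N_t(\alpha)$ be the number of rounds $t'\le t$ with $\alpha\in\Omega_{t'}$. For $j=0,\dots,\lceil\log_2T\rceil$, draw an independent Poisson process on $\mathbb C^n$ of intensity $\mu_j=2^j/|\Omega|$. Each of its points indexes a complex feature. A point $\alpha$ of process $j$ is active in round $t$ if $\alpha\in\Omega_t$ and $\lceil\log_2N_t(\alpha)\rceil=j$. Its value is then

$$z_{t,\alpha}=\frac{\psi_\alpha^*\psi_{\mathbf x_t}}{\omega\sqrt{\mu_j}}, \tag{2}$$

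and otherwise it is zero. We store its real and imaginary parts as two real features.

**Coded features for binary inputs.** Let $\mathbf x\in\{0,1\}^n$, $d\le n$ and $p=1-e^{-1/2\sigma^2}$. Let $\pi$ be the law of a set $S\subseteq[n]$ that contains each index independently with probability $p$. Then $k(\mathbf x,\mathbf x')=\Pr[\mathbf x_S=\mathbf x'_S]$, which is random binning [20] on the cube. We take the sets from a coset of a linear code, in the manner of orthogonal array sampling [18].

Let $q$ be the power of two in $[100n/d,\,200n/d)$, and let $\mathbb A=\mathbb F_2^{\log_2q}$. Round $p$ toward $1/2$ to the next multiple $p'$ of $1/q$, and fix $A\subset\mathbb A$ of size $p'q$. For a word $b\in\mathbb A^n$, put $S(b)=\{i:b_i\in A\}$. Let $\pi'$ be the law of $S(b)$ for uniform $b$.

Let $s$ be a power of two. Draw a uniform $b_0\in\mathbb A^n$ and a uniform linear map $M:\mathbb F_2^{\log_2s}\to\mathbb A^n$, and set $S_j=S(b_0+Mj)$. Repeat the draw until

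- (i) $M^{\mathsf T}\xi\ne0$ for every nonzero $\xi\in\mathbb A^n$ with at most $d$ nonzero letters, and
- (ii) $\frac1s\sum_j\pi(S_j)/\pi'(S_j)\le4$.

The features are indexed by $j$ and $v\in\{0,1\}^{S_j}$:

$$z_{j,v}(\mathbf x)=\sqrt{\frac{\pi(S_j)}{s\,\pi'(S_j)}}\;\mathbf 1[\mathbf x_{S_j}=v]. \tag{3}$$

This map does not depend on the data. It has $s$ nonzeros, and $\|\mathbf z(\mathbf x)\|^2\le4$. With one binary trie of weights for each $j$, a round takes $O(ns)$ operations.

### 2.2 Theoretical Analysis

We begin with the usual reduction from regret to approximation.

**Lemma 1.** *Suppose that $\mathbb E\|\mathbf z_t\|^2\le\kappa^2$ for all $t$, and take $\eta=R/(L\kappa\sqrt T)$. For any $f$ and any random vector $\mathbf w$ with $\mathbb E\|\mathbf w\|^2\le R^2$,*

$$\mathbb E\,\mathrm{Reg}(f)\le LR\kappa\sqrt T+L\Big(T\sum_{t}\mathbb E\big(\mathbf w^{\mathsf T}\mathbf z_t-f(\mathbf x_t)\big)^2\Big)^{1/2}.$$

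*Proof.* For every outcome, the regret of gradient descent against $\mathbf w$ is at most $\|\mathbf w\|^2/2\eta+\frac12\eta L^2\sum_t\|\mathbf z_t\|^2$ [24]. Replacing $\mathbf w$ by $f$ costs at most $L\sum_t|\mathbf w^{\mathsf T}\mathbf z_t-f(\mathbf x_t)|$. Take expectations and apply Cauchy–Schwarz. ∎

**Theorem 1.** *Suppose that $\binom{n+d}{d}e^{d/16}\le T$. For every sequence in $\mathbb R^n$ fixed in advance, each windowed vector $\mathbf z_t$ has at most $16Te^{-d/32}$ nonzeros in expectation. Given $B$, a suitable step size yields*

$$\mathbb E\,\mathrm{Reg}(f)=O\big(LB\,n^{1/4}\sqrt{T\ln T}\big)\qquad\text{whenever }\|f\|_{\mathcal H}\le B .$$

*Proof.* A ball of squared radius $a$ has measure $a^n/n!$, so $|\Omega|\ge(1-1/e)n^n/n!$. Since $n!\le e\sqrt n(n/e)^n$,

$$\omega\ge e^{-n}|\Omega|\ge\frac1{5\sqrt n},\qquad e^{-\|\alpha\|^2}\le\frac{e\,\omega}{|\Omega|}\quad\text{on }\Omega. \tag{4}$$

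Two balls of radius $\sqrt n$ whose centers are at distance $\Delta$ intersect inside a ball of squared radius $(n-\Delta^2/4)_+$. Therefore

$$|\Omega_t\cap\Omega_{t'}|\le2|\Omega|\,e^{-\|\mathbf x_t-\mathbf x_{t'}\|^2/4}. \tag{5}$$

*Sparsity.* The hypothesis says that $\dim E\le\gamma^2T$, so $\gamma T\ge1$. The balls of radius $r/2$ around the centers are disjoint, and each contains at least $\gamma T$ instances. There are thus at most $1/\gamma$ centers. A crowded round has at most $\dim E/\gamma+m\le3\gamma T$ nonzeros.

The function $N_t$ is deterministic. In an isolated round, the active points therefore form a Poisson process on $\Omega_t$ whose intensity $\mu(\alpha)$ lies between $N_t(\alpha)/|\Omega|$ and $2N_t(\alpha)/|\Omega|$. Their expected number is at most

$$2\sum_{t'\le t}\frac{|\Omega_t\cap\Omega_{t'}|}{|\Omega|}.$$

Fewer than $\gamma T$ earlier instances lie within $r/2$ of $\mathbf x_t$. By (5), each farther instance contributes at most $2e^{-r^2/16}=2\gamma$ to the sum. The expected number of real features is at most $4(1+3\gamma T)\le16\gamma T$.

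*Norms.* In a crowded round, $\mathbb E\|\mathbf z_t\|^2=1$. In an isolated round, (1), (2) and (4) give $\mathbb E\|\mathbf z_t\|^2=1/\omega\le5\sqrt n$.

Write $f(\mathbf x)=F^*\psi_{\mathbf x}$, and define the comparator $\mathbf w$ as follows. On the basis block, use the inner products of $F$ with the final basis. On the Gaussian block, use $m^{-1/2}G_j(F)$. At a point $\alpha$ of process $j$, put $w_\alpha=F^*\psi_\alpha/\sqrt{\mu_j}$ and use the real weights $(\mathrm{Re}\,w_\alpha,-\mathrm{Im}\,w_\alpha)$. That point then contributes $\mathrm{Re}(w_\alpha z_{t,\alpha})$ to $\mathbf w^{\mathsf T}\mathbf z_t$. Each of the two blocks, and by (1) each process, adds at most $B^2$ to $\mathbb E\|\mathbf w\|^2$. Thus $\mathbb E\|\mathbf w\|^2\le(\lceil\log_2T\rceil+3)B^2$.

*Error in crowded rounds.* Let $\mathbf c$ be a center with $a=\|\mathbf x_t-\mathbf c\|^2\le d/2$. Applying $U_{\mathbf c}^{-1}$ gives

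$$\|\psi^\perp_{\mathbf x_t}\|^2\le\mathrm{dist}(\psi_{\mathbf x_t-\mathbf c},E)^2=\sum_{j>d}e^{-a}\frac{a^j}{j!}\le2^{-d}e^{a}\le\gamma .$$

The first block reproduces $F^*(\psi_{\mathbf x_t}-\psi_{\mathbf x_t}^\perp)$ exactly. The second estimates $F^*\psi_{\mathbf x_t}^\perp$ without bias, with variance at most $2\gamma B^2/m\le2B^2/T$.

*Error in isolated rounds.* The shell $\Omega$ is invariant under $\alpha\mapsto e^{i\theta}\alpha$. Hence $\int_\Omega e^{-\|\alpha\|^2}\alpha^\nu d\alpha=0$ for $\nu\neq0$, which means that $\int_\Omega\psi_\alpha\psi_\alpha^*\psi_0\,d\alpha=\omega\psi_0$. Applying $U_{\mathbf x_t}$ yields

$$\int_{\Omega_t}\psi_\alpha\psi_\alpha^*\psi_{\mathbf x_t}\,d\alpha=\omega\,\psi_{\mathbf x_t}.$$

So the restriction to a shell creates no bias: $\sum_\alpha w_\alpha z_{t,\alpha}$ has mean $f(\mathbf x_t)$. By the variance formula for Poisson sums and (4), its variance is

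$$\int_{\Omega_t}\frac{|F^*\psi_\alpha|^2\,e^{-\|\alpha-\mathbf x_t\|^2}}{\omega^2\mu(\alpha)}\,d\alpha\le\frac e\omega\int_{\Omega_t}\frac{|F^*\psi_\alpha|^2}{N_t(\alpha)}\,d\alpha .$$

For each $\alpha$, we have $\sum_{t:\alpha\in\Omega_t}1/N_t(\alpha)\le1+\ln T$. By (1), the variances sum to at most $5e\sqrt n(1+\ln T)B^2$. Taking real parts does not increase the error. Lemma 1 completes the proof. ∎

**Theorem 2.** *Let $1\le d\le n$, and let $s\ge4(24n/d)^{2d}$ be a power of two. For every bandwidth and every $f\in\mathcal H$, there is a random $\mathbf w$ with $\mathbb E\|\mathbf w\|^2\le2\|f\|_{\mathcal H}^2$ such that the coded features satisfy*

$$\mathbb E\big(\mathbf w^{\mathsf T}\mathbf z(\mathbf x)-f(\mathbf x)\big)^2\le\frac{2e^{-d/6}}{s}\|f\|^2_{\mathcal H},\qquad \mathbb E\big(\mathbf z(\mathbf x')^{\mathsf T}\mathbf z(\mathbf x)-k(\mathbf x',\mathbf x)\big)^2\le\frac{2e^{-d/6}}{s}$$

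*for all $\mathbf x,\mathbf x'\in\{0,1\}^n$. If also $s\ge Te^{-d/6}$, then on every binary sequence fixed in advance, a suitable step size gives $\mathbb E\,\mathrm{Reg}(f)\le5LB\sqrt T$ whenever $\|f\|_{\mathcal H}\le B$.*

*Proof.* Condition (i) involves at most $\binom ndq^d\le(24n/d)^{2d}\le s/4$ words. Each satisfies $M^{\mathsf T}\xi=0$ with probability $1/s$. In a single draw each $S_j$ has law $\pi'$, so (ii) fails with probability at most $1/4$ by Markov's inequality. A draw is therefore accepted with probability at least $1/2$. Conditioning on acceptance at most doubles a nonnegative expectation.

Let $e_*,e_0,e_1$ be an orthonormal basis of $\mathbb R^3$. Put $\phi(a)=\sqrt{1-p}\,e_*+\sqrt p\,e_a$ and $V=\mathrm{span}\{\phi(0),\phi(1)\}$. Then $\bigotimes_i\phi(x_i)$ is an exact feature map for $k$ on the cube. So $f(\mathbf x)=\langle F,\bigotimes_i\phi(x_i)\rangle$ for some $F\in V^{\otimes n}$ with $\|F\|\le\|f\|_{\mathcal H}$.

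Let $F_{S,v}$ be the coordinate of $F$ that has $e_{v_i}$ at each $i\in S$ and $e_*$ elsewhere. Set

$$w_{j,v}=F_{S_j,v}\big/\sqrt{s\,\pi'(S_j)}.$$

Before conditioning, $\mathbb E\|\mathbf w\|^2=\|F\|^2$. For $f=k(\mathbf x',\cdot)$ we get $\mathbf w=\mathbf z(\mathbf x')$, so the second error bound is a case of the first.

Fix $\mathbf x$. By (3),

$$\mathbf w^{\mathsf T}\mathbf z(\mathbf x)=\frac1s\sum_jG(b_0+Mj),\qquad G(b)=\frac{\sqrt{\pi(S)}}{\pi'(S)}F_{S,\mathbf x_S}\quad\text{with }S=S(b).$$

The function $h=(\mathbf 1_A-p')/\sqrt{p'(1-p')}$ on $\mathbb A$ has mean zero and variance one. Checking the cases $b_i\in A$ and $b_i\notin A$ shows that

$$G(b)=\Big\langle F,\bigotimes_i\big(\phi(x_i)+h(b_i)u_i\big)\Big\rangle,\qquad u_i=\sqrt{p'(1-p')}\Big(\frac{\sqrt p}{p'}e_{x_i}-\frac{\sqrt{1-p}}{1-p'}e_*\Big).$$

Expand this as $G(b)=\sum_{I\subseteq[n]}G_I\prod_{i\in I}h(b_i)$. Then $G_\emptyset=f(\mathbf x)$, and

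$$\sum_I(4/3)^{|I|}G_I^2=\Big\langle F,\bigotimes_i\Big(\phi(x_i)\phi(x_i)^{\mathsf T}+\tfrac43u_iu_i^{\mathsf T}\Big)F\Big\rangle. \tag{6}$$

We bound each factor as a quadratic form on $V$. Use the orthonormal basis consisting of $\phi(x_i)$ and $\big(\phi(1-x_i)-(1-p)\phi(x_i)\big)/\sqrt{p(2-p)}$. Let $a_1,a_2$ be the inner products of $u_i$ with these two vectors. One of the ratios $p/p'$ and $(1-p)/(1-p')$ is at most $1$, and the other is at most $1+2/q$. Direct calculation gives

$$a_1^2=\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}-1\le\frac2q,\qquad a_2^2=\frac{p}{p'}\cdot\frac{1-p}{1-p'}\cdot\frac{1-p}{2-p}\le\frac9{16}.$$

The saving comes from the factor $(1-p)/(2-p)\le1/2$. For a vector of $V$ with coordinates $(\zeta_1,\zeta_2)$,

$$\zeta_1^2+\tfrac43(a_1\zeta_1+a_2\zeta_2)^2\le\big(1+\tfrac{16}3a_1^2\big)\zeta_1^2+\tfrac{16}9a_2^2\zeta_2^2\le\Big(1+\frac{11}q\Big)(\zeta_1^2+\zeta_2^2).$$

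Hence (6) is at most $e^{11n/q}\|F\|^2\le e^{0.11d}\|F\|^2$, and

$$\sum_{|I|>d}G_I^2\le(3/4)^de^{0.11d}\|F\|^2\le e^{-d/6}\|F\|^2. \tag{7}$$

Now expand $G$ in the characters of $\mathbb A^n$. The squared coefficients $\hat G(\xi)^2$ of the words with support exactly $I$ sum to $G_I^2$. For fixed $M$, orthogonality of characters gives

$$\mathbb E_{b_0}\Big(\frac1s\sum_jG(b_0+Mj)-f(\mathbf x)\Big)^2=\sum_{\xi\ne0,\ M^{\mathsf T}\xi=0}\hat G(\xi)^2 .$$

When (i) holds, only words with more than $d$ nonzero letters appear. Each appears with probability at most $1/s$. Applying (7) and conditioning on acceptance proves the error bound. Lemma 1 with $R=\sqrt2B$ and $\kappa=2$ then gives regret at most $3\sqrt2LB\sqrt T$. ∎

The coded model can be stored in $T$ weights. Hashing its coordinates into $T$ signed buckets [22] preserves the expected squared norms and adds at most $2\|\mathbf w\|^2\|\mathbf z\|^2/T$ to the mean squared error. This changes the regret bound only by a constant factor.

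**Corollary 1.** *Fix $c\ge3$, put $\delta=1/\ln c$, and let $n\le\lceil c\ln T\rceil$. On real sequences fixed in advance, expected regret $\tilde O(LB\sqrt T)$ is attained with $O(T^{1-\delta/1280})$ active features per round in expectation. On binary sequences fixed in advance, expected regret $O(LB\sqrt T)$ is attained with $O(T^{1-\delta/240})$ active features and $\tilde O(T^{1-\delta/240})$ operations per round.*

*Proof.* Pad with zeros to $n=\lceil c\ln T\rceil$, and take $d=\lfloor\delta\ln T/40\rfloor$. For large $T$ we have $\ln(24n/d)\le8\ln c$, so $(24n/d)^{2d}\le T^{0.4}$. Since $\binom{n+d}de^{d/16}\le(24n/d)^d$, Theorem 1 applies. Theorem 2 applies with the least power of two $s\ge Te^{-d/6}$. ∎

## 3 Lower Bounds

### 3.1 Description of the Data and the Learners Covered

We compare our methods with a general class of sparse learners. The instances are uniform on $\{0,1\}^n$, with $n=\lceil c\ln T\rceil$ and a bandwidth chosen below. Padding with zeros extends the results to all larger dimensions. For real inputs, rescaling the cube extends them to every bandwidth. Inner products and norms $\|\cdot\|_p$ of functions refer to the uniform distribution.

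In round $t$, the learner has a finite *pool* $\mathcal Z_t$ of functions. The pool may depend on past instances and on internal randomness, but not on labels. Using the whole past, including labels, the learner chooses a model $g_t=\sum_hw_hz_h$ with $z_h\in\mathcal Z_t$. It then predicts $g_t(\mathbf x_t)$. For a model written in this form, define

$$\mathrm{cost}(g)=\sum_{h:\,w_h\ne0}\Pr_{\mathbf x}[z_h(\mathbf x)\ne0],\qquad \mathrm{weight}(g)=\sum_h|w_h|\,\|z_h\|_2 .$$

The cost is the average number of nonzero terms in a prediction, so both zero weights and zero features reduce it. Our bound depends only on the logarithm of the pool size. A pool can therefore contain every kernel translate on the cube, every subcube indicator, and every Fourier feature whose frequency has polylogarithmically many bits.

Some limit on the weight is necessary, since a lookup table on the cube has cost one. Common algorithms respect such a limit automatically. Suppose that $\mathbf w_1=0$, $\|\mathbf z(\mathbf x)\|\le\kappa$, $\eta_t\kappa^2\le1$, and

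$$\|\mathbf w_{t+1}\|\le\|\mathbf w_t-\eta_t\nabla_t\|, \tag{8}$$

where $\nabla_t$ is a subgradient of the hinge loss. Since $-\nabla_t^{\mathsf T}\mathbf w_t\le1$, we get

$$\|\mathbf w_{t+1}\|^2\le\|\mathbf w_t\|^2+2\eta_t+\eta_t^2\|\mathbf z(\mathbf x_t)\|^2. \tag{9}$$

By Cauchy–Schwarz, the weight is then at most $\kappa\|\mathbf w_t\|\le\sqrt{3T}$.

Condition (8) allows any pruning or shrinking after a gradient step. It also holds for proximal FTRL with any $L_1$ penalty $\lambda$ and a common learning rate, the version analyzed in [21]. Indeed, its optimality conditions give

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla_t-\eta_t\lambda(\mathbf v_{t+1}-\mathbf v_t),$$

where $\mathbf v_t$ is a subgradient of the $\ell_1$ norm at $\mathbf w_t$. Since $(\mathbf v_{t+1}-\mathbf v_t)^{\mathsf T}\mathbf w_{t+1}\ge0$, taking the inner product with $\mathbf w_{t+1}$ gives (8). For per-coordinate learning rates, the weight limit is an assumption.

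Our own learners belong to the class. Their pool consists of the coordinates activated before round $t$, viewed as functions of the next instance, and its expected size is $O(T^2)$. For $B\le\sqrt T$, taking expectations in (9) shows that their expected weight is $\tilde O(\sqrt T)$.

### 3.2 Parameter Setting

Fix $c\ge4$, put $\delta=1/\ln c$, and let $T$ be large. Given a constant $u\in(0,1]$, let $d$ be the largest integer at most $n/2$ with $P:=\binom nd\le T^u$.

We have $(n/d)^d\le T$. This gives first $d\le\log_2T\le n/e$, then $d\le\ln T$, and finally $c^d\le T$. Together with the maximality of $d$, it shows that

$$1\le d<n/2,\qquad e^d\le T^\delta,\qquad T^u/n\le P\le T^u. \tag{10}$$

Choose the bandwidth so that $e^{-1/2\sigma^2}=1-2d/n$. With $\chi_I(\mathbf x)=(-1)^{\sum_{i\in I}x_i}$,

$$k(\mathbf x,\mathbf x')=\sum_{I\subseteq[n]}(d/n)^{|I|}(1-d/n)^{n-|I|}\chi_I(\mathbf x)\chi_I(\mathbf x').$$

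Let $\mathcal V$ be the span of the $P$ characters with $|I|=d$. The kernel operator acts on $\mathcal V$ as multiplication by

$$\Lambda=(d/n)^d(1-d/n)^{n-d}\ge e^{-d}/P. \tag{11}$$

Each $f\in\mathcal V$ is the restriction of $\Lambda^{-1}\mathbb E_{\mathbf x'}f(\mathbf x')k(\mathbf x',\cdot)$, whose squared norm in $\mathcal H$ is $\|f\|_2^2/\Lambda$.

Let $N$ be the noise operator defined by $N\chi_I=3^{-|I|/2}\chi_I$. It is self-adjoint and is a contraction on $L_1$ and $L_\infty$. The hypercontractive inequality states that $\|Nz\|_2\le\|z\|_{4/3}$ [16]. By Hölder's inequality,

$$\Pr[z\ne0]\le\rho\quad\Longrightarrow\quad\|Nz\|_2\le\rho^{1/4}\|z\|_2. \tag{12}$$

Given $\rho$, we call such a feature *rare*, and any other feature *frequent*. Hypercontractivity was used in a similar way to limit locality sensitive hashing in [15].

### 3.3 Results and Analysis

The first result concerns kernel approximation. It places no restriction on the form or total number of the features.

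**Theorem 3.** *Fix $c$ with $\delta<1/7$, take $u=1-5\delta/2$, and let $T$ be large. Let $\mathbf z:\{0,1\}^n\to\ell_2$ be any random map with*

$$\mathbb E\big(\mathbf z(\mathbf x)^{\mathsf T}\mathbf z(\mathbf x')-k(\mathbf x,\mathbf x')\big)^2\le1/T\qquad\text{for all }\mathbf x,\mathbf x'.$$

*Then $\mathbf z(\mathbf x)$ has at least $T^{1-7\delta}$ nonzeros in expectation, for uniform $\mathbf x$.*

*Proof.* Put $\rho=(3e)^{-2d}/64$. By (10), $\rho P/2\ge T^{1-7\delta}$ for large $T$. Suppose that the expected number of nonzeros is below $\rho P/2$. Then the expected number of frequent coordinates is at most $P/2$.

Let $\Pi$ project onto the subspace of $\mathcal V$ orthogonal to all frequent coordinates. Let $K$ and $\tilde K$ be the integral operators of the true and approximate kernels. By (11),

$$\mathbb E\,\mathrm{tr}(\Pi K)\ge\Lambda P/2\ge e^{-d}/2 .$$

The case $\mathbf x=\mathbf x'$ of the hypothesis gives $\mathbb E\sum_h\|z_h\|_2^2\le2$. Also $\|\Pi z\|_2\le3^{d/2}\|Nz\|_2$ for every $z$. By (12),

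$$\mathbb E\,\mathrm{tr}(\Pi\tilde K)=\mathbb E\sum_{h\text{ rare}}\|\Pi z_h\|_2^2\le2\cdot3^d\sqrt\rho=e^{-d}/4 .$$

The Hilbert–Schmidt norm of $K-\tilde K$ is the root mean square error over pairs of points. Hence

$$T^{-\delta}/4\le e^{-d}/4\le\mathbb E\,\mathrm{tr}\big(\Pi(K-\tilde K)\big)\le\sqrt{P/T}\le T^{-5\delta/4},$$

which is false for large $T$. ∎

Setting $T=\epsilon^{-2}$ and letting $c$ grow shows that $\epsilon^{-2+o(1)}$ nonzeros are needed when $n/\log(1/\epsilon)\to\infty$.

A learner need not approximate the kernel, and it may prune after seeing labels. The next theorem covers both possibilities.

**Theorem 4.** *Fix $c$ with $\delta<1/28$, take $u=1-5\delta$ and $B=T^{1/2-2\delta}$, and let $T$ be large. Suppose that in every round of every i.i.d. stream with uniform instances, a learner satisfies*

$$\mathbb E\ln(2+|\mathcal Z_t|)\le T^\delta,\qquad \mathbb E\,\mathrm{weight}(g_t)\le T^{1/2+\delta},\qquad \mathbb E\,\mathrm{cost}(g_t)\le T^{1-28\delta}.$$

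*Then for some such stream and some $f^*$ with $\|f^*\|_{\mathcal H}\le B$, its hinge regret satisfies $\mathbb E\,\mathrm{Reg}(f^*)\ge T^\delta B\sqrt T$.*

*Proof.* Set $\ln D=200nT^\delta$, $W=200nT^{1/2+\delta}$ and $s=200nT^{1-28\delta}$. Define

$$\tau=\frac{3^{-d/2}}{4\sqrt n},\qquad\beta=\frac{\tau}{48\sqrt n},\qquad\theta=\frac{\tau^2}{16\ln(5D/\beta)},\qquad\rho=\Big(\frac{\theta\beta^2P}{4W^2}\Big)^2 .$$

By (10), $3^d\le T^{1.1\delta}$. It follows that $\beta^2\ge T^{-1.1\delta-o(1)}$, $\theta P\ge T^{1-7.1\delta-o(1)}$ and $\rho\ge T^{-20.4\delta-o(1)}$. For large $T$, therefore,

$$\theta P\ge4,\qquad s/\rho\le\theta P/4. \tag{13}$$

*The stream.* Let $f=P^{-1/2}\sum_{|I|=d}\xi_I\chi_I$ with independent uniform signs $\xi_I$, so that $\|f\|_2=1$. By Hoeffding's inequality, $\Pr[\|f\|_\infty>2\sqrt n]\le2^{n+1}e^{-2n}\le1/2$. Draw $f$ conditioned on $\|f\|_\infty\le2\sqrt n$, and put $f^*=f/(2\sqrt n)$. By (10) and (11), $\|f^*\|^2_{\mathcal H}\le e^dP\le B^2$.

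Generate labels with $\mathbb E[y\mid\mathbf x]=\beta f^*(\mathbf x)$, and write $\mathcal R$ for the hinge risk. Since $|f^*|\le1$, we have $\mathcal R(f^*)=1-\beta/(4n)$.

For any $g$, let $\bar g$ be its clipping to $[-1,1]$. The hinge loss equals $1-y\bar g+|g-\bar g|\,\mathbf 1[y(g-\bar g)<0]$. Each label has conditional probability at least $1/4$, so

$$\mathcal R(g)\ge1-\beta\langle f^*,\bar g\rangle+\tfrac14\|g-\bar g\|_1. \tag{14}$$

In particular $\mathcal R(g)\ge1-\beta$ always, and $\mathcal R(g)\ge1$ if $\|g-\bar g\|_1>4\beta$.

*Smoothing leaves few features.* Fix a pool of at most $D$ functions. Let $g$ be a model over it with cost at most $s$, weight at most $W$, and $\|g-\bar g\|_1\le4\beta$. It uses at most $s/\rho\le\theta P/4$ frequent features. By (12), its rare features satisfy

$$\sum_{h\text{ rare}}|w_h|\,\|Nz_h\|_2\le\rho^{1/4}W .$$

Maurey's lemma [19] states that a sum $\sum_hv_h$ in a Hilbert space lies within $m^{-1/2}\sum_h\|v_h\|$ of the span of some $m$ of its terms. Apply it to $\sum_{h\text{ rare}}w_hNz_h$ with $m=\lceil\theta P/4\rceil$. By the choice of $\rho$, the error is at most $\beta$ in $L_2$, and hence in $L_1$.

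Let $\mathcal K$ be the set of functions bounded by one that lie within $L_1$ distance $5\beta$ of the span of at most $\theta P$ functions $Nz_h$ from the pool. Since $\|N(g-\bar g)\|_1\le4\beta$, the preceding approximation and (13) show that $N\bar g\in\mathcal K$.

*A small net.* At most $D^{\theta P}$ spans are needed to define $\mathcal K$. In each of them, the $L_1$ ball of radius $2$ has a $\beta$-net of size at most $(5/\beta)^{\theta P}$, by the volume bound. Every element of $\mathcal K$ is within $6\beta$ of one of these net points. Replace each net point by an element of $\mathcal K$ within $6\beta$ of it, and discard the point if there is none. This gives a $12\beta$-net of $\mathcal K$ in $L_1$ that depends only on the pool. It consists of functions bounded by one, and its size is at most

$$(5D/\beta)^{\theta P}=e^{P\tau^2/16}.$$

Before conditioning, Hoeffding's inequality gives $\Pr[\langle f,v\rangle>\tau/2]\le e^{-P\tau^2/8}$ for each net point $v$. So, except with conditional probability $2e^{-P\tau^2/16}$, every $v\in\mathcal K$ satisfies

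$$\langle f,v\rangle\le\tau/2+12\beta\cdot2\sqrt n=\tau .$$

On this event, $\langle f,\bar g\rangle=3^{d/2}\langle f,N\bar g\rangle\le1/(4\sqrt n)$, so $\langle f^*,\bar g\rangle\le1/(8n)$. By (14), every model over the pool with cost at most $s$ and weight at most $W$ then has

$$\mathcal R(g)-\mathcal R(f^*)\ge\frac{\beta}{8n}. \tag{15}$$

This includes the models with $\|g-\bar g\|_1>4\beta$, whose risk is at least one.

*Summing over rounds.* The pool $\mathcal Z_t$ is independent of $f$. By Markov's inequality, each of the limits $D$, $W$ and $s$ is exceeded in round $t$ with probability at most $1/(200n)$. Also $2e^{-P\tau^2/16}\le1/(200n)$ for large $T$. Thus $g_t$ satisfies (15) except with probability $1/(50n)$, and its excess risk is always at least $-\beta$. Its expected excess risk is therefore at least $\beta/(16n)$.

Given $f$, the example in round $t$ is independent of $g_t$. Averaged over $f$, the expected regret is at least

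$$\frac{T\beta}{16n}\ge T^{1-\delta}=T^\delta B\sqrt T .$$

Some $f$ attains at least this average. ∎

After division by $B$, Theorem 4 also applies to the unit ball with the loss $\max(0,1/B-y\hat y)$ and weight limit $T^{3\delta}$. Combining it with Corollary 1 gives our main result.

**Corollary 2.** *Consider the learners of Sect. 3.1 with $\mathbb E\ln(2+|\mathcal Z_t|)\le T^{o(1)}$ and $\mathbb E\,\mathrm{weight}(g_t)\le T^{1/2+o(1)}$. Require expected hinge regret at most $BT^{1/2+o(1)}$ against the ball of radius $B$, for every given $B\le\sqrt T$, every bandwidth and every sequence fixed in advance. For real inputs and for binary inputs alike:*

1. *If $n=\lceil c\ln T\rceil$ for a sufficiently large constant $c$, the least achievable expected number of active terms per round is $T^{1-\Theta(1/\log c)}$.*
2. *A polynomial saving over $T$ is possible if $n=O(\log T)$, and impossible if $n/\log T\to\infty$.*

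*Proof.* Corollary 1 gives the upper bounds, and its learners belong to the class by Sect. 3.1. Theorem 4 gives the lower bound in the first claim. If $n/\log T\to\infty$, apply Theorem 4 on a subcube for each fixed $c$. ∎

## 4 Conclusion

We determined how much sparsity can save in online classification with the Gaussian kernel, for learners with a subexponential feature pool and controlled weights. In dimension $c\ln T$, for large constant $c$, near-optimal regret for all radii $B\le\sqrt T$ takes $T^{1-\Theta(1/\log c)}$ active features per round. Windowed Fourier features attain this on real inputs. Coded features attain it on binary inputs with matching running time. In superlogarithmic dimension, no such learner improves on random Fourier features by a polynomial factor in the worst case.

The results are asymptotic, and we have neither optimized the constants nor run experiments. For real inputs, we do not show that the active features can be found in sublinear time. It also remains open whether the lower bound holds for arbitrary polynomial weights, or for the ordinary hinge loss with constant $B$.
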